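\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\om}{\hat\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Admissible and inadmissible $k$-class estimators:\\
The Minimum Expected Loss correction in the Gaussian model with one endogenous regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Zellner's Minimum Expected Loss (MELO) estimator of a structural coefficient is a $k$-class estimator. This paper studies which members of that class are admissible under squared error in finite samples. The model is Gaussian, with one endogenous regressor, $k$ fixed instruments, an unrestricted reduced form and unknown error covariance. The data are the $N\ge k+4$ observations left after controls are partialled out, and the target is the two stage least squares estimand. For nonrandom $k$-class parameters $\kappa\ge0$ there is a single threshold, lying between $1-k/(N-3)$ and $1-k/(N-2)$, with admissibility below it and inadmissibility above it. Among shift equivariant estimators the threshold is exactly $1-k/(N-2)$. The MELO estimator is admissible for all such $k$ and $N$, whereas Fuller's estimator with constant one is inadmissible in the exactly identified model. When the covariance is known but otherwise arbitrary, the MELO correction is itself the threshold: smaller nonnegative multiples of it give inadmissible estimators, and larger multiples give admissible ones. The threshold values themselves are not classified.
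\end{abstract}

\section{Introduction}

A structural coefficient is a ratio of reduced form parameters, and its \textit{plug-in} estimator, two stage least squares (2SLS), is erratic when the denominator is poorly measured. The Minimum Expected Loss (MELO) estimator of Zellner (1978) stabilizes the ratio by adding a variance correction to its numerator and denominator. Ram\'irez-Hassan and Correa-Giraldo (2018) develop this approach for general rational functions. They establish asymptotic efficiency, and report large gains in simulations with small and noisy samples.

Their interest is in finite samples, but their theory does not say how good the estimator is there. They note that with diffuse priors the Bayes risk can be infinite, so the usual passage from Bayes optimality to admissibility is unavailable. Nor does a comparison with the \textit{plug-in} estimator settle the matter, since in exactly identified models that estimator has infinite mean squared error. Two questions remain. Can any estimator improve on MELO at all parameter values? And would a smaller correction of 2SLS be enough?

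This paper addresses both questions for a Gaussian structural equation with one endogenous regressor, $k$ instruments and an unrestricted reduced form. Let $N\ge k+4$ be the sample size after controls are partialled out, and let $\kappa\ge0$ be a fixed $k$-class parameter. With unknown covariance, the estimator is admissible if $\kappa<1-k/(N-3)$. If $\kappa>1-k/(N-2)$, another estimator has strictly smaller mean squared error everywhere. MELO has $\kappa=1-k/(N-k-3)$, and is admissible. Moreover, when $N$ is large relative to $k$, it is nearly as close to 2SLS as an admissible $k$-class estimator can be. With known covariance, which may be heteroskedastic, the MELO correction is exactly the dividing point.

The two directions use different ideas. For admissibility, a given $k$-class estimator turns out to be generalized Bayes for a whole exponential family of priors. Superposing these priors at complex parameter values confines an unknown scale, and leaves only one improper direction. For inadmissibility, the first order change in risk is a differential operator applied to the perturbation of the estimator. This operator is not elliptic, but its limit for large coefficients is. A maximum principle for the limit gives the threshold, and the resulting improvement can be extended to the entire parameter space.

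The $k$-class goes back to Theil (1958). Sawa (1972) obtained its exact moments. Nagar (1959), Kadane (1971), Fuller (1977) and Anderson et al.\ (1986) compare its members through asymptotic expansions and tabulated distributions. Zellner and Park (1979) and Park (1982) study MELO by approximation and simulation. Chamberlain (2007) develops an invariant decision theory for instrumental variables. The closest work is Andrews and Mikusheva (2026). For the same target and unrestricted reduced form, with known covariance, they construct explicit estimators that dominate 2SLS. Their inadmissibility statement is the case of zero correction in Theorem~\ref{known}, although the proof given here does not produce a closed form dominator. Montiel Olea et al.\ (2026) prove low dimensional admissibility of the diffuse prior rule in a related control problem, where the numerator and the covariance are known. I know of no earlier exact admissibility threshold for the $k$-class.

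Several tools are borrowed. Representing an invariant procedure by a prior that is proper in the scale is an idea of Kiefer and Schwartz (1965); see also Maruyama and Strawderman (2021) on admissibility with unknown scale. The truncation argument follows Blyth (1951) and Stein (1959). The connection between inadmissibility and differential inequalities is due to Brown (1971, 1979).

Section~\ref{frame} gives the assumptions and results, and Section~\ref{app} applies them. Section~\ref{concl} lists what remains open. All proofs are in the Appendix.

\section{Theoretic framework}\label{frame}

The risk of an estimator $\om$ of a scalar $\beta=\beta(\theta)$ is $E_\theta(\om-\beta)^2$. An estimator is admissible if no other has risk that is nowhere larger and somewhere smaller. Multiplying the loss by a positive function of $\theta$ does not affect this notion. The results therefore apply equally to the generalized quadratic loss from which MELO is derived.

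\subsection{Assumptions}

\subsubsection*{A. Unknown covariance}

\begin{enumerate}[label=\alph*.]
\item The data are $x,y\in\R^N$, with $N\ge k+4$. The pairs $(x_i,y_i)$ are independent and normal, with a common unknown positive definite covariance $\Omega$. Their means are $(\gamma_i,\pi_i)$ for $i\le k$ and zero for $i>k$.
\item The coefficients $\gamma\in\R^k\setminus\{0\}$ and $\pi\in\R^k$ are unrestricted, and $\beta=\gamma'\pi/\gamma'\gamma$.
\end{enumerate}

This is the reduced form for a regressor $x$ and an outcome $y$, after controls have been partialled out and the fixed instruments have been rotated into the first $k$ coordinates. Thus $N$ is the sample size minus the number of controls. All estimators are functions of these data. No admissibility claim is made against estimators that also use the fitted coefficients of the controls.

The target is the 2SLS estimand. It equals the structural coefficient when $\pi=\beta\gamma$, which is automatic for $k=1$.

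Let $X,Y$ be the first $k$ coordinates of $x,y$, and put $T=|x|^2$, $S=T-|X|^2$ and $S_{xy}=x'y-X'Y$. The $k$-class estimator with parameter $\kappa=1-c$ is
\[
\om_c=\frac{X'Y+cS_{xy}}{D},\qquad D=|X|^2+cS=\kappa|X|^2+cT .
\]
It is 2SLS for $c=0$ and least squares for $c=1$. Under the prior $|\Omega|^{-3/2}$ and the loss $|\gamma|^2(\om-\beta)^2$, the MELO estimator is $E[\gamma'\pi\mid x,y]/E[\gamma'\gamma\mid x,y]$. The standard normal--inverse Wishart posterior shows that it equals $\om_c$ with $c=k/(N-k-3)$ (Zellner, 1978).

An estimator is \emph{shift equivariant} if $\om(x,y+tx)=\om(x,y)+t$ for all real $t$. It is \emph{scale equivariant} if $\om(t_1x,t_2y)=(t_2/t_1)\om(x,y)$ for all $t_1,t_2>0$.

\subsubsection*{B. Known covariance}

\begin{enumerate}[label=\alph*.]
\item The data $X,Y\in\R^k$ are jointly normal with means $\gamma,\pi$ and a known positive definite $2k\times2k$ covariance $\Sigma$, with blocks $\Sigma_{xx},\Sigma_{xy},\Sigma_{yx},\Sigma_{yy}$.
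\item The means $\gamma\ne0$ and $\pi$ are unrestricted, and $\beta=\gamma'W\pi/\gamma'W\gamma$ for a fixed positive definite matrix $W$.
\end{enumerate}

This is the weak instrument limit experiment. It allows for heteroskedasticity and dependence in the underlying sample.

\subsection{Results}

\begin{theorem}\label{main}
Assume \textbf{A}. Let $c$ be a real constant, with $c\le1$ if $k=1$.
\begin{enumerate}[label=(\alph*)]
\item If $c>k/(N-3)$, then $\om_c$ is admissible.
\item If $c<k/(N-2)$, then some shift and scale equivariant estimator has strictly smaller risk than $\om_c$ at every parameter value.
\item If $c>k/(N-2)$, then no shift equivariant estimator dominates $\om_c$.
\item There is a number $c_*\in[k/(N-2),\,k/(N-3)]$ such that $\om_c$ is inadmissible for $c<c_*$ and admissible for $c>c_*$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{A1}--\ref{A6}.

\begin{corollary}\label{cor}
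Under \textbf{A}, the MELO estimator is admissible. Every admissible estimator $\om_c$ uses a correction $c$ that is at least $(N-k-3)/(N-2)$ times the MELO correction.
\end{corollary}

This follows from (a) and (b), because $k/(N-k-3)>k/(N-3)$, and because $1/(N-4)\le1$ when $k=1$.

\begin{theorem}\label{known}
Assume \textbf{B}, and for real $a$ and $\alpha\ge0$ let
\[
\om_{a,\alpha}=\frac{X'WY+a}{X'WX+\alpha}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\alpha<\tr(W\Sigma_{xx})$, then for every $a$ some estimator has strictly smaller risk than $\om_{a,\alpha}$ at every parameter value.
\item If $(a,\alpha)=\lambda\,\big(\tr(W\Sigma_{yx}),\,\tr(W\Sigma_{xx})\big)$ with $\lambda>1$, then $\om_{a,\alpha}$ is admissible.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{A3}--\ref{A6}.

In the family indexed by $\lambda$, 2SLS is $\lambda=0$ and the flat prior MELO estimator is $\lambda=1$. Part (b) is a conjugate prior calculation. Its role is to show that part (a) is sharp. So the inadmissibility of 2SLS is not cured by removing its pole, even though any $\lambda>0$ gives finite moments of all orders. It persists for every $\lambda<1$.

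\section{Applications}\label{app}

\subsection{Exactly identified equations}

For $k=1$, Fuller's estimator with constant $F$ is $\om_c$ with $c=F/(N-1)$. It is inadmissible for $F<(N-1)/(N-2)$, and admissible for $(N-1)/(N-3)<F\le N-1$. Hence, for every $N\ge5$, the nearly unbiased choice $F=1$ is inadmissible and the choice $F=4$ is admissible. MELO corresponds to $F=(N-1)/(N-4)$.

The following table evaluates the bounds for the endogenous slope in two examples of Ram\'irez-Hassan and Correa-Giraldo (2018), under their normal likelihood.

\begin{center}
\begin{tabular}{lccccc}
\hline
 & $N$ & Fuller, $F=1$ & Inadmissible & Admissible & MELO\\ \hline
Supply--demand & 18 & $c=1/17$ & $c<1/16$ & $1/15<c\le1$ & $c=1/14$\\
Colonial origins & 63 & $c=1/62$ & $c<1/61$ & $1/60<c\le1$ & $c=1/59$\\ \hline
\end{tabular}
\end{center}

The first example has 20 observations and two controls. The second has 64 observations and an intercept.

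\subsection{Several instruments}

Theorem~\ref{main}(b) covers 2SLS and Nagar's bias corrected estimator for every $k$. It also covers every nonrandom choice $\kappa=1-F/(N-k)$ with $F<k(N-k)/(N-2)$. The improvement is strict at every parameter value, so these estimators remain inadmissible in the classical overidentified model, where $\pi=\beta\gamma$ is imposed. For $k\ge2$, the admissibility statements are proved only for the unrestricted reduced form, which is the setting in which MELO is derived.

\section{Concluding remarks}\label{concl}

Under \textbf{A}, the diffuse prior MELO estimator cannot be uniformly improved. Under both \textbf{A} and \textbf{B}, a correction of comparable size is necessary for admissibility within the families considered, in the precise sense of Corollary~\ref{cor} and Theorem~\ref{known}.

The classification is not quite complete. I have not determined where $c_*$ lies in its interval, whose length is $k/\{(N-2)(N-3)\}$. Nor have I classified the threshold cases, including $\lambda=1$ under \textbf{B}. The dominating estimators come from an existence argument, and their gains may be small. Equations with several endogenous regressors, and $k$-class estimators with a random $\kappa$, are not covered.

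\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Anderson, T. W., Kunitomo, N., and Morimune, K. (1986). Comparing single-equation estimators in a simultaneous equation system. \textit{Econometric Theory}, 2:1--32.
\item Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example (containing ``Two-stage least squares is inadmissible with weak instruments''). arXiv:2610.35831.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \textit{Annals of Mathematical Statistics}, 22:22--42.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Annals of Mathematical Statistics}, 42:855--903.
\item Brown, L. D. (1979). A heuristic method for determining admissibility of estimators---with applications. \textit{Annals of Statistics}, 7:960--994.
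\item Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. \textit{Econometrica}, 75:609--652.
\item Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. \textit{Econometrica}, 45:939--953.
\item Kadane, J. B. (1971). Comparison of $k$-class estimators when the disturbances are small. \textit{Econometrica}, 39:723--737.
\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \textit{Annals of Mathematical Statistics}, 36:747--770.
\item Maruyama, Y. and Strawderman, W. E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. \textit{Biometrika}, 108:997--1003.
\item Montiel Olea, J. L., Plagborg-M{\o}ller, M., and Wolf, C. K. (2026). Optimal policy with noisy sufficient statistics. arXiv:2610.40582.
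\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations. \textit{Econometrica}, 27:575--595.
\item Park, S. B. (1982). Some sampling properties of minimum expected loss (MELO) estimators of structural coefficients. \textit{Journal of Econometrics}, 18:295--311.
\item Ram\'irez-Hassan, A. and Correa-Giraldo, M. (2018). Focused econometric estimation for noisy and small datasets: A Bayesian Minimum Expected Loss estimator approach. arXiv:1809.06996.
\item Sawa, T. (1972). Finite-sample properties of the $k$-class estimators. \textit{Econometrica}, 40:653--680.
\item Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. \textit{Annals of Mathematical Statistics}, 30:970--979.
\item Theil, H. (1958). \textit{Economic Forecasts and Policy}. North-Holland.
\item Zellner, A. (1978). Estimation of functions of population means and regression coefficients including structural coefficients: A minimum expected loss (MELO) approach. \textit{Journal of Econometrics}, 8:127--158.
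\item Zellner, A. and Park, S. B. (1979). Minimum expected loss (MELO) estimators for functions of parameters and structural coefficients of econometric models. \textit{Journal of the American Statistical Association}, 74:185--193.
\end{list}

\section{Appendix}

\subsection{Notation and a decomposition}\label{A1}

The letter $C$ denotes positive constants that do not depend on the parameter point, and $\jb b=(1+|b|^2)^{1/2}$. Under \textbf{A}, put
\[
\sigma^2=\Omega_{xx},\quad \rho=\Omega_{xy}/\Omega_{xx},\quad \tau^2=\Omega_{yy}-\rho^2\sigma^2,\quad B=\pi-\rho\gamma,\quad \eta=\gamma/\sigma,\quad b=B/\tau .
\]
Given $x$, the vector $y$ is $\mathcal N(\rho x+(B,0),\tau^2I)$, and $\beta=\rho+\gamma'B/|\gamma|^2$. Hence
\begin{equation}\label{cond}
E[\om_c\mid x]=\rho+X'B/D,\qquad \operatorname{Var}(\om_c\mid x)=\tau^2(|X|^2+c^2S)/D^2 .
\end{equation}
With $U=Y-\rho X$, direct expansion gives
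\begin{equation}\label{dec}
\begin{gathered}
D(\om_c-\beta)=c\zeta+\Psi,\\
\zeta=x'(y-\rho x)-X'B,\qquad \Psi=X'(\kappa U+cB)-D(\beta-\rho).
\end{gathered}
\end{equation}
Here $\zeta/\tau^2$ is the score for $\rho$ with $(\gamma,\sigma,B,\tau)$ fixed, and $E[\zeta^2\mid x]=\tau^2T$.

\subsection{Proof of Theorem \ref{main}(a) and (c)}\label{A2}

Let $c>0$, and restrict attention to $\tau=1$. The ratio $D/T$ is bounded above and below by positive constants. Since $N\ge5$, we have $ET^{-j}\le C\sigma^{-2j}$ for $j=1,2$. By \eqref{cond}, the risk $\cR$ of $\om_c$ does not depend on $\rho$, and
\begin{equation}\label{riskbd}
ET^{-1}\le C\cR,\qquad |\gamma|^2\cR\le C\jb\eta^2\jb B^2 .
\end{equation}

Adjoin to the parameter space the points with $\gamma=0$, $\sigma=\tau=1$ and $\beta=\rho$, where $B$ is arbitrary if $k\ge2$ and $B=0$ if $k=1$. Each is a limit of ordinary points with $\gamma\to0$ and $\gamma'B=0$, at which $\beta=\rho$. Along such a sequence $\cR$ converges, by \eqref{cond} and dominated convergence. By Fatou's lemma, an estimator with risk at most $\cR$ at the ordinary points also has risk at most $\cR$ at the adjoined points. At these points $ET^{-1}\le C\cR$ and $\cR\le C\jb B^2$.

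Let $p_\theta$ be the density of the data. Call a nonzero $\sigma$-finite measure $\nu(d\gamma,d\sigma,dB)$ \emph{balanced} if $\int\cR\,d\nu<\infty$ and, for every $\rho$,
\begin{equation}\label{bal}
\int\Psi\,p_\theta(x,y)\,d\nu=0\qquad\text{for almost every }(x,y).
\end{equation}

\begin{lemma}\label{blyth}
If a balanced measure $\nu$ exists, no shift equivariant estimator dominates $\om_c$. If also $\int\sigma^{-3}d\nu<\infty$, then $\om_c$ is admissible.
\end{lemma}

\begin{proof}
Suppose $\om_c+h$ has risk at most $\cR$ everywhere. Put $H=Eh^2$ and $\Phi=E[h/D]$. Then $H\le-2E[h(\om_c-\beta)]$, and so $H\le4\cR$. By the Cauchy--Schwarz inequality,
\[
|\Phi|\le C\sigma^{-2}H^{1/2},\qquad
E|h\zeta/D|\le C(H\,ET^{-1})^{1/2}\le C\min\{\cR,\ \sigma^{-1}H^{1/2}\}.
\]
In particular $\Phi$ is absolutely continuous in $\rho$, with derivative $E[h\zeta/D]$. Also $E|h\Psi/D|\le C\cR$ by \eqref{dec}. Fubini's theorem and \eqref{bal} now give, for almost every $\rho$,
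\begin{equation}\label{key}
\int H\,d\nu\le-2c\int\partial_\rho\Phi\,d\nu .
\end{equation}
If $\om_c+h$ is shift equivariant, then $\Phi$ does not depend on $\rho$. Hence $H=0$ at some parameter point, and $h=0$ Lebesgue almost everywhere.

In general, take $g\in C_c^\infty(\R)$ equal to one on $[-1,1]$, and put $I_L=\iint g(\rho/L)^2H\,d\rho\,d\nu<\infty$. Bounding the following integral directly, and also after integration by parts, gives
\[
\Big|\int g(\rho/L)^2\,\partial_\rho\Phi\,d\rho\Big|
\le C\min\{\sigma^{-1}L^{1/2},\ \sigma^{-2}L^{-1/2}\}\Big(\int g(\rho/L)^2H\,d\rho\Big)^{1/2}.
\]
Together with \eqref{key} and Cauchy--Schwarz, this yields $I_L\le C\int\min\{\sigma^{-2}L,\sigma^{-4}L^{-1}\}\,d\nu$. The integrand is at most $\sigma^{-3}$ and tends to zero as $L\to\infty$. Thus $\int\!\int_{-1}^1H\,d\rho\,d\nu=0$, and again $h=0$ almost everywhere.
\end{proof}

It remains to construct $\nu$.

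\emph{The case $c\ge1$.} Take $\gamma=0$, $\sigma=1$ and $B\sim\mathcal N(0,(c-1)I)$. This uses only adjoined points, because $c=1$ when $k=1$. The posterior mean of $B$ is $(c-1)U/c$, so that of $\Psi=X'(\kappa U+cB)$ is zero. Both integrability conditions hold.

\emph{The case $k/(N-2)<c<1$.} For $t>0$, put $d_t=k(1+\kappa t)/c$ and
\[
d\mu_t=e^{-t(|\eta|^2+|B|^2)/2}\,\sigma^{N-2-d_t}\,d\eta\,dB\,\frac{d\sigma}{\sigma}.
\]
Fix $\rho$ and data with $S>0$. In the posterior from $\mu_t$, the vector $B$ is independent of $(\gamma,\sigma)$ and has mean $U/(1+t)$. Furthermore,
\[
\gamma\mid\sigma\sim\mathcal N\Big(\frac{X}{1+t},\frac{\sigma^2}{1+t}I\Big),\qquad
\frac1{\sigma^2}\Big(S+\frac{t|X|^2}{1+t}\Big)\sim\chi^2_{d_t+2}.
\]
Writing $E_t$ for the posterior mean, we get
\[
(1+t)(1+\kappa t)E_t|\gamma|^2=\frac{(1+\kappa t)|X|^2}{1+t}+c\Big(S+\frac{t|X|^2}{1+t}\Big)=D .
\]
Consequently
\[
E_t\big[|\gamma|^2\Psi\big]=X'U\Big\{\frac{1+\kappa t}{1+t}E_t|\gamma|^2-\frac{D}{(1+t)^2}\Big\}=0 .
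\]
The integral $\int|\gamma|^2\Psi p_\theta\,d\mu_t$ converges absolutely and is analytic on $\operatorname{Re}t>0$. It therefore vanishes on that half plane. Now
\[
\mu_{t+i\xi}=e^{-i\xi Q}\mu_t,\qquad Q=\frac{|\eta|^2+|B|^2}{2}+\frac{k\kappa}{c}\log\sigma .
\]
Averaging over $\xi\sim\mathcal N(0,1)$ shows that $\nu=|\gamma|^2e^{-Q^2/2}\mu_t$ satisfies \eqref{bal}.

Choose $t=\{c(N-2)-k\}/(k\kappa)>0$, so that $d_t=N-2$. In the coordinates $(\eta,B,Q)$, the measure $e^{-Q^2/2}\mu_t$ is a constant multiple of
\[
e^{-t(|\eta|^2+|B|^2)/2-Q^2/2}\,d\eta\,dB\,dQ .
\]
So $\int\cR\,d\nu<\infty$ by \eqref{riskbd}, and $\nu$ is balanced. Finally,
\[
|\gamma|^2\sigma^{-3}=|\eta|^2\exp\Big\{\frac{c}{k\kappa}\Big(\frac{|\eta|^2+|B|^2}{2}-Q\Big)\Big\}.
\]
Hence $\int\sigma^{-3}d\nu<\infty$ when $t>c/(k\kappa)$, that is, when $c>k/(N-3)$. Lemma~\ref{blyth} gives (a) and (c). \qed

\subsection{A differential operator for the change in risk}\label{A3}

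Theorems \ref{main}(b) and \ref{known}(a) are proved together. Write $\om$ for the estimator to be improved and $D$ for its denominator.

Under \textbf{A}, \eqref{cond} shows that the risk is identically infinite if $c<0$, or if $c=0$ and $k\le2$. Least squares then has strictly smaller risk. Under \textbf{B}, the risk is likewise infinite if $\alpha=0$ and $k\le2$, and a constant estimator does better. In all remaining cases the risk is finite, and we assume this from now on.

Under \textbf{B}, premultiply $X$ and $Y$ by $\Sigma_{xx}^{-1/2}$. Then $X\sim\mathcal N(\eta,I)$, and $W$ becomes a matrix $M$ with $\tr M=\tr(W\Sigma_{xx})$. Write $MY=\Gamma X+U$, where $U\sim\mathcal N(b,\Upsilon)$ is independent of $X$, and $\Gamma$ and $\Upsilon>0$ are known. Thus
\[
\om=\frac{X'U+X'\Gamma X+a}{X'MX+\alpha},\qquad \beta=\frac{\eta'b+\eta'\Gamma\eta}{\eta'M\eta}.
\]
To use one notation for both models, set $c=0$ under \textbf{B}, and set
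\[
M=\Upsilon=\kappa I,\qquad \Gamma=0,\qquad a=0,\qquad \alpha=c(N-3)\qquad\text{under \textbf{A}}.
\]
In both models $M$ and $\Upsilon$ are positive definite, and the hypothesis of the theorem reads
\begin{equation}\label{sub}
\alpha_0:=\alpha+c-ck<\tr M .
\end{equation}
Let $u=|\eta|^2/2$ and $q=q(\eta)=\eta'M\eta+c|\eta|^2$. A gradient without subscript is taken in $\eta$. For functions $m(\eta)$ and $n(\eta,b)$, and for $\eta\ne0$, define
\begin{align*}
\cD m&=(\nabla'M\nabla+c\,\eta'\nabla+\alpha)m, &
\cL_vm&=v'\nabla m-\frac{v'\eta}{q}\,\cD m,\\
\cK m&=(\nabla'\Gamma\nabla+a)m-\frac{\eta'\Gamma\eta}{q}\,\cD m, &
\cL n&=\cL_bn+\nabla_b'\Upsilon\nabla n+\cK n .
\end{align*}
If $m$ is smooth and odd, then $\cD m(0)=0$. Hence $\cL_vm$ is bounded near $\eta=0$.

Under \textbf{B}, a \emph{trial statistic} is any $\phi$ with $|\phi|\le C\jb U$. Under \textbf{A}, let $V=|y|^2-(x'y)^2/T$. A trial statistic is then any $\phi$ such that $|\phi|\le CV^{1/2}T^{-3/2}$ and
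\[
\phi(x,y+tx)=\phi(x,y),\qquad \phi(t_1x,t_2y)=t_1^{-3}t_2\,\phi(x,y)\qquad(t\in\R,\ t_1,t_2>0).
\]
In that case $\om-\eps D\phi$ is shift and scale equivariant. In both models define
\[
n_\phi(\eta,b)=e^uE\phi,\qquad \cE_\phi(\eta,b)=e^uE[D^2\phi^2],
\]
where under \textbf{A} the expectations are taken at $\sigma=\tau=1$.

\begin{lemma}\label{ident}
The risk of $\om-\eps D\phi$ minus that of $\om$ is a positive multiple of $\eps^2\cE_\phi-2\eps\,\cL n_\phi$.
\end{lemma}

\begin{proof}
Under \textbf{B}, multiplying $\phi$ by $X$ acts on $n_\phi$ as $\nabla$, and multiplying it by $U$ acts as $b+\Upsilon\nabla_b$. Hence $E[D\phi(\om-\beta)]=e^{-u}\cL n_\phi$.

Under \textbf{A}, use \eqref{dec}. Since $E\phi$ does not depend on $\rho$, we have $E[\phi\zeta]=0$. The function $\sigma^Ne^uE\phi=\tau\sigma^{N-3}n_\phi(\eta,b)$ is a Laplace transform in the natural parameters $\gamma/\sigma^2$ and $-1/(2\sigma^2)$ of $(X,T)$. Differentiate it in these parameters and in $B$. This shows that multiplying $\phi$ by $X$, $T$ and $U-B$ acts on $n_\phi$ as
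\[
\sigma\nabla,\qquad \sigma^2(N-3+\eta'\nabla),\qquad \tau\nabla_b ,
\]
respectively. Since $\kappa U+cB=B+\kappa(U-B)$, it follows that $E[\phi\Psi]=(\tau/\sigma)^2e^{-u}\cL n_\phi$. Also $E[D^2\phi^2]=(\tau/\sigma)^2e^{-u}\cE_\phi$.
\end{proof}

It is therefore enough to find a trial statistic with
\begin{equation}\label{goal}
\cL n_\phi>0\quad\text{and}\quad \cE_\phi\le C\,\cL n_\phi\qquad\text{for all }\eta\ne0\text{ and all }b .
\end{equation}
The next lemma deals with large $\eta$.

\begin{lemma}\label{tail}
Let $G_s(\eta,b)=(\eta'b)e^{su}$. There is $s_0\in(0,1/2)$ such that, for each $s\in(0,s_0]$, the inequalities
\[
\cL_bG_s(\cdot,b)\ge\tfrac12|b|^2e^{su},\qquad \cL G_s\ge\tfrac12\jb b^2e^{su}
\]
hold for all $b$ and all $\eta$ outside a ball that depends on $s$.
\end{lemma}

\begin{proof}
With $z=\eta'b$, differentiation gives
\begin{align*}
e^{-su}\cL_bG_s&=|b|^2-\frac{2sz\,\eta'Mb}{q}+\frac{z^2}{q}\big\{s(1-s)\eta'M\eta-s\tr M-c-\alpha\big\},\\
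e^{-su}\nabla_b'\Upsilon\nabla G_s&=\tr\Upsilon+s\,\eta'\Upsilon\eta .
\end{align*}
The second term of the first line is at most $Cs|b|^2$ in absolute value. So for small $s$ and large $|\eta|$, that line is at least $\frac34|b|^2+sz^2/C$.

Under \textbf{A}, $\cK=0$. Under \textbf{B}, the two terms $s^2z\,\eta'\Gamma\eta$ in $e^{-su}\cK G_s$ cancel, which leaves $e^{-su}|\cK G_s|\le Cs|\eta||b|+C|z|$. We have $Cs|\eta||b|\le\frac14|b|^2+C^2s^2|\eta|^2$, and $C|z|$ is absorbed by the term in $sz^2$ up to a constant depending on $s$. For small $s$ and large $|\eta|$, the term $s\,\eta'\Upsilon\eta$ exceeds these remainders by at least one.
\end{proof}

Fix $s=s_0/2$ for the rest of the paper.

\subsection{A positive solution of the differential inequality}\label{A4}

Condition \eqref{sub} enters through the following lemma.

\begin{lemma}\label{limit}
For each $v\ne0$ there is a smooth odd function $m_v(\eta)$, polynomially bounded together with each of its derivatives, such that $m=G_s(\cdot,v)+m_v$ satisfies
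\[
v'\nabla m\ge\eps e^{su},\qquad \cL_vm\ge\eps e^{su}\qquad(\eta\ne0)
\]
for some $\eps>0$.
\end{lemma}

\begin{proof}
By rotation and scaling, take $v$ to be the first coordinate vector. Write $\eta=(\eta_1,\eta_\perp)$.

\emph{Step 1: a family of perturbations.} If $c=0$, let $\cG=\{\pm I\}$. If $c>0$, in which case $M=\kappa I$, let $\cG$ be generated by $-I$ and the reflection of $\eta_1$. The group $\cG$ preserves $\cD$, $q$ and $\eta_1^2$.

To each $\cG$-invariant $w\in C_c^\infty(\R^k)$ we attach, linearly in $w$, a smooth odd function $m^w$ such that
\[
\partial_1m^w=w,\qquad \cD m^w=0\ \text{ on }\{\eta_1=0\}.
\]
If $c>0$ or $k=1$, take $\int_0^{\eta_1}w(t,\eta_\perp)\,dt$, which is odd in $\eta_1$. Otherwise, $\cD$ applied to this integral restricts on $\{\eta_1=0\}$ to an odd function in $C_c^\infty(\R^{k-1})$. On functions of $\eta_\perp$, the operator $\cD$ is elliptic with constant coefficients, so it has an even tempered fundamental solution. Convolve the restriction with this solution, and subtract the result from the integral. In both cases $m^w$ and its derivatives are polynomially bounded.

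Since $\partial_1\cD=(\cD+c)\partial_1$, we have
\[
\cD m^w=\eta_1Jw,\qquad Jw(\eta)=\int_0^1\big((\cD+c)w\big)(t\eta_1,\eta_\perp)\,dt .
\]

\emph{Step 2: separation.} Let $\mathcal X=[0,\infty)\times\mathbb S^{k-1}\times\{0,1\}$, with points $(r,\vartheta,i)$ and $\eta=r\vartheta$. For smooth odd $m$, the function
\[
F_m=e^{-su}\Big(\partial_1m-i\,\frac{\eta_1}{q}\,\cD m\Big)
\]
extends continuously to $\mathcal X$. Let $F=\min\{F_{G_s(\cdot,v)},1\}$. By Lemma~\ref{tail}, $F\ge1/2$ outside a compact set, so $F$ is bounded. The functions
\[
F_{m^w}=e^{-su}\Big(w-i\,\frac{\vartheta_1^2}{q(\vartheta)}\,Jw\Big)
\]
form a linear subspace of $C_0(\mathcal X)$. It suffices to find $w$ with $\inf(F+F_{m^w})>0$.

Suppose there is none. The Hahn--Banach theorem then gives a nonzero positive functional $\Lambda$ on $C_b(\mathcal X)$ with $\Lambda F\le0$ and $\Lambda F_{m^w}=0$ for all $w$. If $\Lambda$ vanished on $C_0(\mathcal X)$, we would have $\Lambda F\ge\frac12\Lambda1>0$. So its restriction to $C_0(\mathcal X)$ is a nonzero finite measure, again denoted $\Lambda$.

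Let $P$ and $\Theta$ be the images on $\R^k$ of $e^{-su}\Lambda$ and $i\vartheta_1^2q(\vartheta)^{-1}e^{-su}\Lambda$, averaged over $\cG$. Then $P\ne0$, $q\Theta\le\eta_1^2P$, $\int e^{su}d\Theta<\infty$, and
\[
\int w\,dP=\int Jw\,d\Theta\qquad\text{for every }w\in C_c^\infty(\R^k).
\]
As in Khinchine's representation of unimodal laws, define a positive measure $K$ by
\[
\int w\,dK=\int\!\!\int_0^1w(t\eta_1,\eta_\perp)\,dt\,d\Theta .
\]
Then $\int e^{su}dK<\infty$. The adjoint of $\cD+c$ is $\cA=\nabla'M\nabla-c\,\eta'\nabla+\alpha_0$. In the sense of distributions, $\cA K=P$ and $-\eta_1\partial_1K=\Theta$. Therefore $K\neq0$, and
\begin{equation}\label{K}
\cA K\ge0\ \text{ on }\R^k,\qquad \cA K\ge-\frac q{\eta_1}\,\partial_1K\ge0\ \text{ on }\{\eta_1\ne0\}.
\end{equation}
The remaining steps show that no such $K$ exists.

\emph{Step 3: smoothing.} Let $\varrho=c/(2\kappa)$ if $c>0$, and $\varrho=0$ otherwise. Conjugation by $e^{\varrho u}$ turns $\cA$ into $\nabla'M\nabla$ plus a polynomial of degree at most two. It turns $\partial_1$ into $\partial_1+\varrho\eta_1$. Let $j_\delta$ be a standard nonnegative mollifier of radius $\delta$, and put
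\[
K_\delta=e^{\varrho u}\big[(e^{-\varrho u}K)*j_\delta\big],\qquad \ell=\log(1/\delta).
\]
All estimates below are uniform on the ball $|\eta|\le\ell$ as $\delta\to0$.

Since $K\ge0$, this smoothing commutes with $\cA$ up to an error $O(\delta\ell)K_\delta$, and with $\partial_1$ up to an error $O(\delta)K_\delta$. Where $|\eta_1|\ge\sqrt\delta$, the function $q/\eta_1$ changes by a factor $1+O(\sqrt\delta)$ over a ball of radius $\delta$, and its size is $O(\ell^2/\sqrt\delta)$. Hence \eqref{K} implies, for a suitable constant $C$,
\begin{equation}\label{Kd}
\cA_\delta K_\delta\ge-o(1)K_\delta,\qquad
\cA_\delta=\cA+\mathbf 1\{|\eta_1|\ge\sqrt\delta\}\,(1-C\sqrt\delta)\,\frac q{\eta_1}\,\partial_1 .
\end{equation}

\emph{Step 4: a maximum principle.} For $0<t<1$,
\[
\Big(\cA+\frac q{\eta_1}\partial_1\Big)e^{-tu}=\big\{\alpha_0-t\tr M-t(1-t)\,\eta'M\eta\big\}e^{-tu}.
\]
By \eqref{sub}, there is $t_1\in(s,1)$ with $t_1\tr M>\alpha_0$. For $t=s/2$, the expression in braces is below $-1$ outside a ball. So, for small $\eps_1>0$, the function $f_0=e^{-t_1u}+\eps_1e^{-su/2}$ satisfies
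\[
\Big(\cA+\frac q{\eta_1}\partial_1\Big)f_0\le-\eps_2f_0
\]
for some $\eps_2>0$. Also $|\nabla f_0|\le|\eta|f_0$ and $|\partial_1f_0|\le|\eta_1|f_0$.

Let $\chi(\eta_1)$ be smooth and even, with $\chi(0)=1$ and $-\ell^3\le\chi''\le0$. Require $\chi''=-\ell^3$ for $|\eta_1|\le\sqrt\delta$ and $\chi''=0$ for $|\eta_1|\ge2\sqrt\delta$. Then $|\chi'|\le2\ell^3\sqrt\delta$ and $\chi=1+o(1)$. For $f=f_0\chi$,
\[
\cA f=\chi\,\cA f_0+M_{11}\chi''f_0+o(1)f_0 .
\]
Where $|\eta_1|<\sqrt\delta$, this is at most $(C\ell^2-M_{11}\ell^3)f_0$. Elsewhere we use the inequality for $f_0$, together with $\chi''\le0$, $\chi'/\eta_1\le0$ and $q\sqrt\delta=o(1)$. In both regions, for small $\delta$,
\begin{equation}\label{super}
\cA_\delta f\le-\tfrac12\eps_2f .
\end{equation}

On the sphere $|\eta|=\ell$, we have $K_\delta\le C\delta^{-k}e^{-s(\ell-\delta)^2/2}$ and $f\ge\frac12\eps_1e^{-s\ell^2/4}$. So $K_\delta/f\to0$ there. On the other hand $K_\delta\to K\ne0$ vaguely, so the maximum $\lambda_\delta$ of $K_\delta/f$ over the ball stays bounded away from zero. It is therefore attained at an interior point. At that point $K_\delta-\lambda_\delta f$ vanishes, has zero gradient, and has a negative semidefinite Hessian. By \eqref{super},
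\[
\cA_\delta K_\delta\le\lambda_\delta\cA_\delta f\le-\tfrac12\eps_2K_\delta<0
\]
at that point. This contradicts \eqref{Kd} for small $\delta$.
\end{proof}

\begin{lemma}\label{ideal}
There is a finite sum $n^*(\eta,b)=\sum_im_i(\eta)g_i(b)$ with
\[
\cL n^*\ge C^{-1}\jb b^2e^{su}\qquad\text{for all }\eta\ne0\text{ and all }b.
\]
Each $m_i$ is smooth and odd, and it and its derivatives are $o(e^{2su})$ at infinity. Each $g_i$ is $C^1$, and is positively homogeneous of degree one outside a bounded set.
\end{lemma}

\begin{proof}
Write $b=rv$, where $r=(b'\Upsilon^{-1}b)^{1/2}$ and $v$ lies on a compact ellipsoid. Note that $\Upsilon\nabla_br=v$.

The inequalities of Lemma~\ref{limit} persist, with a smaller $\eps$, when $v$ is moved slightly and $m_v$ is kept fixed. Outside a large ball this follows from Lemma~\ref{tail} and the polynomial bounds on $m_v$. Inside the ball it follows from continuity in $v$, uniformly in $\eta$. A finite smooth partition of unity on the ellipsoid therefore gives
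\[
m(\eta,v)=G_s(\eta,v)+\sum_i\chi_i(v)m_{v_i}(\eta)
\]
with $v'\nabla m\ge\eps e^{su}$ and $\cL_vm\ge\eps e^{su}$ for all $v$ on the ellipsoid, for some $\eps>0$.

Put $n^0=r\,m(\eta,v)$ for $b\neq0$. The difference $\cL n^0-\cL G_s$ is bounded by $\jb b^2$ times a polynomial in $|\eta|$. So outside some ball $|\eta|\le L$, both $\cL n^0$ and $\cL G_s$ are at least $\frac14\jb b^2e^{su}$. On this ball, $\cL n^0=r^2\cL_vm+O(1+r)$. Hence there are $r_0$ and $C_0$ such that, on the ball, $\cL n^0\ge\eps r^2/2$ for $r\ge r_0$ and $\cL n^0\ge-C_0$ for $r\le r_0$.

Choose an integer $l\ge2$ with $\eps l\ge C_0+1$. Let $g(r)$ be smooth and nondecreasing, equal to $r^l$ on $[0,r_0]$, and constant for large $r$. Then $gn^0$ is $C^1$ in $b$, and
\[
\cL(gn^0)=g\,\cL n^0+rg'(r)\,v'\nabla m\ \ge\ C^{-1}g(r)\jb b^2e^{su}.
\]
This lower bound degenerates only as $b\to0$. On the ball, for $|b|\le1$, we have $\cL G_s\ge\tr\Upsilon-C|b|$, while $|\cL G_s|\le C\jb b^2$ there for all $b$. So $n^*=gn^0+\eps_3G_s$ has the required properties for small $\eps_3>0$.
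\end{proof}

\subsection{Construction of the dominating estimator}\label{A5}

The function $n^*$ need not be of the form $n_\phi$. We approximate it by such a function, and absorb the error with a second statistic.

\begin{lemma}\label{approx}
For every $\eps>0$ there is a trial statistic $\phi_1$ with
\[
|\cL n_{\phi_1}-\cL n^*|\le\eps\jb b^2e^{2su},\qquad \cE_{\phi_1}\le C_\eps\jb b^2e^{2su}.
\]
\end{lemma}

\begin{proof}
Use the norms
\[
\|m\|_1=\max_{|\iota|\le3}\sup_\eta e^{-2su}|\partial^\iota m|,\qquad
\|g\|_2=\sup_b\Big(\frac{|g|}{\jb b}+\frac{|\nabla_bg|}{\jb b^2}\Big),
\]
and $\|n\|=\max_{|\iota|\le3}\sup_\eta e^{-2su}\|\partial_\eta^\iota n(\eta,\cdot)\|_2$. If $n$ is odd in $\eta$, then $|\cL n|\le C\|n\|\jb b^2e^{2su}$. The third derivatives are used here to bound $|\cD n|/|\eta|$ near zero. So it suffices to approximate each product $m(\eta)g(b)$ of Lemma~\ref{ideal} in the norm $\|\cdot\|$ by an odd function $n_\phi$, with $\cE_\phi\le C\jb b^2e^{2su}$.

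Hermite functions are dense in the Schwartz space. After cutoff and mollification, this has two consequences. First, $m$ is a $\|\cdot\|_1$-limit of odd polynomials. Second, call a $C^1$ function of $b$ \emph{small} if it is $o(\jb b)$ and its gradient is $o(\jb b^2)$. Every small function is a $\|\cdot\|_2$-limit of polynomials multiplied by any fixed centered Gaussian density.

\emph{Model \textbf{A}, the factor $m$.} Put $\xi=X/|x|$ and $H_j(z)=\int_0^\infty t^je^{-t^2/2+tz}dt$. Then $H_j'=H_{j+1}$ and $0<H_j(z)\le C_j\jb z^je^{z^2/2}$. For bounded $\chi$ supported in $\{|\xi|^2\le s\}$, polar coordinates give
\[
m_\chi(\eta):=e^uE[T^{-3/2}\chi(\xi)]=\int\chi(\xi)H_{N-4}(\eta'\xi)\,\varpi(\xi)\,d\xi ,
\]
where $\varpi$ is positive, smooth and even on the open unit ball. The map $\xi\mapsto H_{N-4}(\eta'\xi)$ is smooth for the norm $\|\cdot\|_1$ on $\{|\xi|^2\le s\}$. Its derivatives at zero are positive multiples of the monomials in $\eta$. Taking $\chi\varpi$ to be derivatives of a shrinking even bump function, we approximate every odd polynomial. Hence $m$ can be approximated by $m_\chi$ with $\chi$ odd. Fix such a $\chi$.

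\emph{Model \textbf{A}, the factor $g$.} Put
\[
\tilde Y=(I-\xi\xi')^{-1/2}\big(Y-X\,x'y/T\big),\qquad b_\xi=(I-\xi\xi')^{1/2}b .
\]
Given $x$, and with $\tau=1$, we have $\tilde Y\sim\mathcal N(b_\xi,I)$, and $V-|\tilde Y|^2$ is an independent $\chi^2_{N-k-1}$ variable. For bounded $\psi$ on the unit ball, it follows that
\[
E\big[V^{1/2}\psi(\tilde Y/V^{1/2})\mid x\big]=\cT\psi(b_\xi),\qquad
\cT\psi(b)=e^{-|b|^2/2}\int\psi(z)H_{N-1}(b'z)\,\tilde\varpi(z)\,dz ,
\]
with $\tilde\varpi$ positive and smooth on the open unit ball. By the bump function argument, the $\|\cdot\|_2$-closure of the range of $\cT$ contains all polynomials times $e^{-|b|^2/2}$. It therefore contains all small functions.

Now let $\tilde g$ be $C^1$ and homogeneous of degree one outside a bounded set. Choose $\psi$ continuous on the closed unit ball, equal on the sphere to the radial limit of $\tilde g(b)/|b|$. The expectation form of $\cT$ shows that $\cT\psi-\tilde g=o(\jb b)$ and $\nabla_b\cT\psi=O(\jb b)$. So $\cT\psi-\tilde g$ is small, and $\tilde g$ is also in the closure.

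Apply this to the functions $b\mapsto g((I-\xi\xi')^{-1/2}b)$ with $|\xi|^2\le s$. They form a compact set for $\|\cdot\|_2$, so finitely many choices of $\psi$ approximate all of them. For any $\eps'>0$ we obtain a bounded measurable family $\psi_\xi$, even in $\xi$, such that $g_\xi(b)=\cT\psi_\xi(b_\xi)$ satisfies $\|g_\xi-g\|_2\le\eps'$. The trial statistic
\[
\phi=T^{-3/2}\chi(\xi)\,V^{1/2}\psi_\xi(\tilde Y/V^{1/2})
\]
has $n_\phi=\int\chi(\xi)H_{N-4}(\eta'\xi)g_\xi(b)\varpi(\xi)\,d\xi$. This function is odd in $\eta$, and $\|n_\phi-m_\chi g\|\le C_\chi\eps'$. Since $\eps'$ is chosen after $\chi$, the approximation follows.

Finally, $D^2\phi^2\le CVT^{-1}\mathbf 1\{|\xi|^2\le s\}$ and $E[V\mid x]\le C\jb b^2$. The bound on $H_{N-3}$ then gives $\cE_\phi\le C\jb b^2e^{2su}$.

\emph{Model \textbf{B}.} Take $\phi=\chi(X)\{g(U)+\psi(U)\}$, with $\chi,\psi\in C_c^\infty$ and $\chi$ odd. The expectation factors. The bump function argument with the kernel $e^{\eta'X}$ approximates $m$. The function $g(b)-Eg(U)$ is small, and the same argument with the density of $U$ approximates it by $E\psi(U)$. Also $\cE_\phi\le Ce^{C|\eta|}\jb b^2$.
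\end{proof}

\begin{lemma}\label{lyap}
There are a trial statistic $\phi_2$ and a continuous function $R(u)\ge C^{-1}e^{2su}$ such that $\cE_{\phi_2}\le C\jb b^2R$ everywhere. Moreover, $\cL n_{\phi_2}\ge C^{-1}\jb b^2R$ for $\eta$ outside a ball, and $|\cL n_{\phi_2}|\le C\jb b^2$ for $\eta$ in that ball.
\end{lemma}

\begin{proof}
Under \textbf{B}, take $\phi_2=X'U\,e^{-t|X|^2/2}$ with $1/(1+t)=2s$, and $R=e^{2su}$. Then $n_{\phi_2}$ is a positive multiple of $G_{2s}$, so Lemma~\ref{tail} applies. The function $\cE_{\phi_2}$ is at most $\jb b^2e^{u/(1+2t)}$ times a polynomial in $|\eta|$, hence at most $C\jb b^2R$.

Under \textbf{A}, let $\tilde B=Y-XS_{xy}/S$. For an integer $d\ge2$, take
\[
\phi_2=X'\tilde B\;S^d/T^{d+2}.
\]
This is a trial statistic because $|\tilde B|^2\le VT/S$. Given $x$, and with $\tau=1$, the variable $X'\tilde B$ has mean $X'b$ and variance $|X|^2T/S$. The Poisson representation of the noncentral chi-square distribution gives
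\[
n_{\phi_2}=(\eta'b)R(u),\qquad R(u)=C\sum_{j\ge0}\frac{u^j}{j!}\,\frac{1}{(j+N/2-1)(j+N/2)\cdots(j+N/2+d)} .
\]
The coefficients are asymptotic to $j^{-d-2}$, and their successive decrements to $(d+2)j^{-d-3}$. So, as $u\to\infty$,
\[
R\sim R'\sim Cu^{-d-2}e^u,\qquad R'-R''\sim(d+2)R/u .
\]
Differentiation gives
\[
\cL n_{\phi_2}=|b|^2R+\kappa(kR+|\eta|^2R')+(\eta'b)^2\Big\{\kappa(R'-R'')-\frac{\kappa(k+2)R'+(c+\alpha)R}{2u}\Big\}.
\]
Choose $d$ so that $2\kappa(d+2)>\kappa(k+2)+c+\alpha$. The expression in braces is then positive for large $u$, which proves the claims about $\cL n_{\phi_2}$.

Since $D\le T$, we also have $E[D^2\phi_2^2\mid x]\le\jb b^2S^{2d-1}/T^{2d}$. The Poisson representation gives $\cE_{\phi_2}\le C\jb b^2(1+u)^{-2d}e^u\le C\jb b^2R$.
\end{proof}

\subsection{Completion of the proofs}\label{A6}

\emph{Theorems \ref{main}(b) and \ref{known}(a).} By Lemmas \ref{ideal} and \ref{lyap}, there are $\eps_4,\eps_5>0$ such that
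\[
\cL(n^*+\eps_4n_{\phi_2})\ge2\eps_5\jb b^2R\qquad\text{everywhere}.
\]
Since $R\ge C^{-1}e^{2su}$, Lemma~\ref{approx} provides $\phi_1$ such that $\phi=\phi_1+\eps_4\phi_2$ satisfies $\cL n_\phi\ge\eps_5\jb b^2R$ and $\cE_\phi\le C\jb b^2R$. This is \eqref{goal}. By Lemma~\ref{ident}, for small $\eps>0$ the estimator $\om-\eps D\phi$ has strictly smaller risk at every parameter value. \qed

\medskip
\emph{Theorem \ref{main}(d).} We have $k/(N-3)<1$. In view of (a) and (b), it suffices to show that if $0<c<c_1<1$ and $\om_{c_1}$ is inadmissible, then so is $\om_c$.

Let $Z=(X,Y)$, $\Pi=(\gamma,\pi)$ and $\mathbf T=(x,y)'(x,y)$. The sufficient statistic $(Z,\mathbf T)$ has density proportional to
\[
|\Omega|^{-N/2}\exp\big\{-\tfrac12\tr\Omega^{-1}(\mathbf T-2\Pi'Z+\Pi'\Pi)\big\}\,\Delta(Z,\mathbf T).
\]
Here $\Delta(Z,\mathbf T)=\det(\mathbf T-Z'Z)^{(N-k-3)/2}$ if $\mathbf T-Z'Z$ is positive definite, and $\Delta=0$ otherwise. Define $t\in(0,1)$ by $t^2=c(1-c_1)/\{c_1(1-c)\}$. Then $\om_c(Z,\mathbf T)=\om_{c_1}(Z/t,\mathbf T)$.

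The ratio $w=\Delta(Z/t,\mathbf T)/\Delta(Z,\mathbf T)$ lies in $[0,1]$. A change of variables gives
\[
E_{\Pi,\Omega}\big[w\,F(Z/t,\mathbf T)\big]=C_{\Pi,\Omega}\,E_{t\Pi,\Omega}\big[F(Z,\mathbf T)\big],
\]
where $C_{\Pi,\Omega}>0$ does not depend on $F$.

Let $\om_{c_1}+h_1$ dominate $\om_{c_1}$. By the Rao--Blackwell theorem, we may take $h_1$ to be a function of $(Z,\mathbf T)$. Put $h=w\,h_1(Z/t,\mathbf T)$, with $h=0$ where $w=0$. We have $w^2\le w$, and $\beta$ takes the same value at $\Pi$ and $t\Pi$. Hence
\[
E_{\Pi,\Omega}\big[h^2+2h(\om_c-\beta)\big]\le C_{\Pi,\Omega}\,E_{t\Pi,\Omega}\big[h_1^2+2h_1(\om_{c_1}-\beta)\big].
\]
The right side is nowhere positive and somewhere negative. So $\om_c+h$ dominates $\om_c$. \qed

\medskip
\emph{Theorem \ref{known}(b).} Use the proper prior $(\gamma,\pi)\sim\mathcal N(0,\Sigma/(\lambda-1))$ and the loss $\gamma'W\gamma\,(\om-\beta)^2$. The posterior has mean $(X,Y)/\lambda$ and covariance $\Sigma/\lambda$. The unique Bayes rule is therefore
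\[
\frac{E[\gamma'W\pi\mid X,Y]}{E[\gamma'W\gamma\mid X,Y]}=\frac{X'WY+\lambda\tr(W\Sigma_{yx})}{X'WX+\lambda\tr(W\Sigma_{xx})}.
\]
Its Bayes risk is finite, because the estimator $0$ has loss at most $\pi'W\pi$. All the sampling distributions are mutually absolutely continuous, so this rule is admissible. \qed

\end{document}
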